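# The Optimal Agreement Probability of Common Randomness Generation over MIMO Gaussian Channels, up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In common randomness (CR) generation, terminals that observe correlated sources try to output the same random variable. Ezzine, Labidi, Deppe and Boche found the largest rate at which two terminals can do so reliably, for a finite i.i.d. source and one-way communication over a multiple-input multiple-output (MIMO) Gaussian channel. We determine the best probability of agreeing on $k$ nats of CR at finite blocklength, up to a factor polynomial in $k$. We assume a finite source with independent samples and a power constraint on every codeword. We also assume that $k$ is at most a fixed fraction, less than one, of the largest self-information of the sender's observation. There may be several receivers, and the source law and the channel matrix may vary in time in a known way. The polynomial does not depend on the number of samples, the number of channel uses, the power or the channel gains. In the stationary case we obtain the exact strong converse exponent, which vanishes precisely up to the CR capacity. For a stationary model under an expected-power constraint, we also determine the CR capacity at every fixed error probability and for any number of receivers.

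## 1 Introduction

Common randomness (CR) is a random variable that several terminals compute, each from its own observations, with a good chance of obtaining the same value [2]. It increases the number of messages that can be identified over a channel [2,3], and it is the first step of secret key generation [4].

Ahlswede and Csiszár [2] characterized the CR capacity for discrete channels. Ezzine, Labidi, Deppe and Boche [1] treated a finite i.i.d. source $(X,Y)$ and a MIMO Gaussian channel of capacity $C(P)$. Their main result is that the CR capacity equals

$$\max\{I(U;X):\ U-X-Y,\ \ I(U;X)-I(U;Y)\le C(P)\}.\tag{1}$$

The formula was later extended to arbitrary point-to-point channels [5]. The recent overview [6] names finite-length analysis, multi-party models and time-varying sources as open directions.

Formula (1) does not say how likely agreement is when more CR is requested. For noiseless links, strong converses are known [7,8]. Exact strong converse exponents are known for channel coding [9] and for several source coding problems [10,11]. Another line of work gives the terminals as many samples as they want. For binary symmetric and erasure sources, the exponent of the agreement probability is then known without communication or with a noiseless link [12,13], and explicit schemes exist in the symmetric case [14]. Hypercontractive bounds for general sources are studied in [15,16]. To our knowledge, the exponent was not known in the model of [1].

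In our work, we study the largest probability $p^\star(k)$ that a sender and $m$ receivers agree on a value of self-information at least $k$. The source is finite with independent samples, and every codeword obeys the power constraint. Our main result, Proposition 1, is that

$$E(k)\le-\ln p^\star(k)\le E(k)+O(\ln k)$$

when $k$ is at most a fixed fraction, less than one, of its largest possible value. Here $E(k)$ is the value of an optimization problem over per-letter distributions. The error term is uniform in the number of samples, the number of channel uses, the power and the channel gains. The lower bound on $-\ln p^\star(k)$ also holds with feedback, as long as the sender's output is a function of its source observation.

For stationary models, this has the following consequences.

- The exact strong converse exponent has a single-letter form (Proposition 2).
- For one receiver, the exponent is attained by the singular value decomposition and a modified waterfilling rule (Proposition 3).
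- Under the entropy criterion and the expected-power constraint of [1], we obtain the CR capacity for every error probability $\alpha\in(0,1)$ and every $m$ (Proposition 4). Formula (1) is the case $m=1$, $\alpha\to0$.

Because of the polynomial factor, our bounds do not give a second-order expansion at fixed error probability.

The converse uses the change of measure of Gu and Effros [17] and Tyagi and Watanabe [8]. As in [10,11], a penalty for violating the Markov condition, introduced by Oohama [18], becomes part of the exponent. The scheme combines threshold tests as in [13,14] with Tuncel's idea of transmitting without binning [19]. The uniform error term comes from a lower bound on the probability that a sum of independent vectors lands near its mean (Lemma 3). We prove it by cutting and splicing independent copies of the sum.

Section 2 gives the model and defines $E(k)$. Section 3 proves the main result and evaluates it. Section 4 contains two applications, and Section 5 concludes. The lemmas are proved in the appendix.

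## 2 Preliminaries

### 2.1 Notation

Information is measured in nats. We write $[x]^+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $F^{\mathsf H}$ for the Hermitian transpose. The circularly symmetric Gaussian law is $\mathcal N_{\mathbb C}$, conditional relative entropy is $D(\cdot\|\cdot|\cdot)$, and $U-X-Y$ denotes a Markov chain. The letter $c$ stands for positive constants that depend only on the total number $N_R$ of receive antennas. Its value may change between occurrences.

### 2.2 Common Randomness Generation over a MIMO Gaussian Channel

There are a sender, Terminal $A$, and receivers $B_1,\dots,B_m$. The source emits independent samples $(X_i,\mathbf Y_i)$, $i=1,\dots,n$, where $\mathbf Y_i=(Y_{1,i},\dots,Y_{m,i})$. Sample $i$ has a known law $P_i$ on a finite set, and all nonzero values of all the $P_i$ are at least $p_0>0$. Terminal $A$ observes $X^n$, and $B_j$ observes $Y_j^n$. We also write $Y_{0,i}=X_i$.

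The channel is used $\ell\ge1$ times:

$$\mathbf Z_t=\mathbf H_tT_t+\xi_t,\qquad t=1,\dots,\ell.$$

The matrices $\mathbf H_t\in\mathbb C^{N_R\times N_T}$ are known. The $\xi_t$ are i.i.d. $\mathcal N_{\mathbb C}(0,\mathbf I)$ and independent of the source; any other noise variance can be absorbed into $\mathbf H_t$. The output consists of nonempty blocks $Z_{1,t},\dots,Z_{m,t}$, and $B_j$ sees block $j$. We denote the transition density by $W_t$.

**Definition 1.** A *protocol* consists of functions

$$K=\Phi(X^n),\qquad T^\ell=\Lambda(X^n),\qquad L_j=\Psi_j(Y_j^n,Z_j^\ell),\quad j=1,\dots,m,$$

such that every input sequence satisfies

$$\sum_{t=1}^\ell\|T_t\|^2\le\ell P.\tag{2}$$

In a *protocol with feedback*, $T_t$ may be any function of $(X^n,\mathbf Y^n,\mathbf Z^{t-1})$ subject to (2), but $K$ remains a function of $X^n$.

**Definition 2.** Let $\jmath(K)=-\ln P_K(K)$. The *optimal agreement probability* is

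$$p^\star(k)=\sup\ \mathbb P[L_1=\dots=L_m=K,\ \jmath(K)\ge k],$$

where the supremum is over protocols without feedback.

We always have $\jmath(K)\le-\ln P_{X^n}(X^n)\le k_{\max}$, where $e^{-k_{\max}}$ is the smallest nonzero value of $P_{X^n}$.

**Remark 1.** Suppose that every $x^n$ has probability at most $e^{-k}$. Then $p^\star(k)$ is also the best agreement probability among protocols in which $K$ has min-entropy at least $k$, the criterion of [13,14]. Indeed, Terminal $A$ can output $X^n$ itself whenever $\jmath(K)<k$.

The model is *stationary* if $P_i=P_{X\mathbf Y}$ and $\mathbf H_t=\mathbf H$ for all $i$ and $t$. In that case we assume $H(X)>0$, write $k_{\max}=nR_{\max}$, and let $\mathbf H^{(j)}$ be the rows of $\mathbf H$ that belong to $B_j$.

### 2.3 The Exponent Function

A *source letter* is a law $Q_i$ of $(U_i,X_i,\mathbf Y_i)$, where $U_i$ is finite-valued and $(X_i,\mathbf Y_i)$ lies in the support of $P_i$. Given $Q_1,\dots,Q_n$, let

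$$D_S=\sum_iD(Q_{X_i\mathbf Y_i|U_i}\|P_i|Q_{U_i}),\qquad D_X=\sum_iD(Q_{X_i|U_i}\|P_{X_i}|Q_{U_i}),\qquad I_j=\sum_iI(U_i;Y_{j,i})$$

for $0\le j\le m$. No Markov condition is imposed. Note that $I_0\le D_X\le D_S$.

A *channel letter* is a triple $(F_t,M_t,\Sigma_t)$ with $F_t\in\mathbb C^{N_T\times N_T}$, $M_t\in\mathbb C^{N_R\times N_T}$ and $\Sigma_t\succ0$. It describes a variable $G_t\sim\mathcal N_{\mathbb C}(0,\mathbf I)$, the input $T_t=F_tG_t$, and an output with conditional law $V_t(\cdot|G_t)=\mathcal N_{\mathbb C}(M_tG_t,\Sigma_t)$. Its divergence from the true channel and its mutual informations $I(G_t;Z_{j,t})$ are

$$d_t=\|M_t-\mathbf H_tF_t\|^2+\operatorname{tr}\Sigma_t-N_R-\ln\det\Sigma_t,\qquad \gamma_{j,t}=\ln\frac{\det[\Sigma_t+M_tM_t^{\mathsf H}]_j}{\det[\Sigma_t]_j},$$

where $[\cdot]_j$ is the $j$-th diagonal block. Let

$$D_C=\sum_td_t,\qquad J_0=0,\qquad J_j=\sum_t\gamma_{j,t}\quad(1\le j\le m).$$

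**Definition 3.** A *test* consists of $n$ source letters and $\ell$ channel letters with $\sum_t\|F_t\|^2\le\ell P$. For $0\le k\le k_{\max}$, let

$$E(k)=\inf_{\text{tests with }D_X\ge k}\Big\{D_S+D_C-\min_{0\le j\le m}(I_j+J_j)\Big\}.\tag{3}$$

The first lemma shows that Gaussian channel letters suffice.

**Lemma 1.** Fix $t$. Let $(\Omega,T,\mathbf Z)$ be random variables such that $T$ is a function of $\Omega$, $\mathbb E\|T\|^2<\infty$, and $\delta=D(P_{\mathbf Z|\Omega}\|W_t(\cdot|T)|P_\Omega)<\infty$. Then there is a channel letter with $\|F_t\|^2=\mathbb E\|T\|^2$, $d_t\le\delta$, and

$$d_t-\gamma_{j,t}\le\delta-I(\Omega;Z_j),\qquad j=1,\dots,m.$$

**Lemma 2.**

(i) Finitely many weighted source letters for the same $P_i$ can be merged into one. Its contribution to $D_X$ is the weighted average of theirs, and its contribution to each $D_S-I_j$ is at most the weighted average. The same holds for channel letters with the same $\mathbf H_t$, with $\|F_t\|^2$ and $D_C-J_j$ in these two roles.

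(ii) $E$ is convex, and $0\le E(k)\le k$.

(iii) The infimum (3) is attained by a test with $D_X=k$, $D_S+D_C\le2k$, and

$$\|M_t-\mathbf H_tF_t\|^2+\operatorname{tr}\Sigma_t\le N_R\quad\text{for all }t.\tag{4}$$

## 3 Optimal Agreement Probability

### 3.1 General Case

**Proposition 1.** There is a constant $c$, depending only on $N_R$, such that in the model of Section 2.2 and for all $2\le k<k_{\max}$,

$$E(k)\ \le\ -\ln p^\star(k)\ \le\ E(k)+\frac{c}{1-k/k_{\max}}\,\ln\frac{k}{p_0}.\tag{5}$$

The left inequality holds for all $0\le k\le k_{\max}$, and it remains true if protocols with feedback are admitted.

The direct proof uses the following lemma. Its bound does not depend on the number of summands.

**Lemma 3.** For every $q\ge1$ there is a constant $c_q$ with the following property. Let $(\zeta_i,\eta_i)\in\mathbb R^q\times\mathbb R$ be finitely many independent centered random vectors. Let $v,\tau\ge1$ satisfy

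$$\sum_i\mathbb E\big[\|\zeta_i\|^2+\eta_i^2\big]\le v,\qquad\sum_i\mathbb P[\|\zeta_i\|>\tau]\le\frac1{32v}.$$

Then

$$\mathbb P\Big[\ \Big\|\sum_i\zeta_i\Big\|\le c_q\tau,\ \ \sum_i\eta_i\le2\ \Big]\ge(2v)^{-c_q}.$$

#### Direct Proof

We first show that for $2\le k\le k_{\max}$,

$$p^\star\big(k-c\ln(k/p_0)\big)\ge\exp\big(-E(k)-c\ln(k/p_0)\big).\tag{6}$$

*Step 1: the test.* Take the test of Lemma 2(iii), and let $r=\min_j(I_j+J_j)$. Then $0\le r\le I_0\le k$.

Multiply every $F_t$ and $M_t$ by $\sqrt\theta$, where $\theta=k/(k+2)$. This preserves (4) and does not increase $d_t$. By concavity of $\ln\det$, each $\gamma_{j,t}$ keeps at least the fraction $\theta$ of its value. From now on all symbols except $r$ refer to the scaled test, which satisfies

$$D_S+D_C\le E(k)+r,\qquad r_j:=I_j+J_j\ge r-2,\qquad\sum_t\|F_t\|^2\le\theta\ell P.$$

*Step 2: a good event.* Let $\mathbb Q$ be the law under which the $n+\ell$ letters are independent and distributed as the test prescribes. We call $\mathbf C=(U^n,G^\ell)$ a codeword. Its channel input is $T_t=F_tG_t$. Define

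$$\Xi=\sum_i\ln\frac{Q_i(X_i,\mathbf Y_i|U_i)}{P_i(X_i,\mathbf Y_i)}+\sum_t\ln\frac{V_t(\mathbf Z_t|G_t)}{W_t(\mathbf Z_t|T_t)},\qquad\Xi_X=\sum_i\ln\frac{Q_i(X_i|U_i)}{P_i(X_i)},$$

$$\imath_j=\sum_i\ln\frac{Q_i(Y_{j,i}|U_i)}{Q_i(Y_{j,i})}+\sum_t\ln\frac{V_t(Z_{j,t}|G_t)}{V_t(Z_{j,t})},\qquad\mathcal E=\frac{k+2}{\ell P}\sum_t\|T_t\|^2.$$

The second sum in $\imath_j$ is absent for $j=0$. A logarithm with zero numerator is $-\infty$, and $\mathcal E=0$ if $P=0$. Under $\mathbb Q$, the means of $\Xi$, $\Xi_X$ and $\imath_j$ are $D_S+D_C$, $k$ and $r_j$. The mean of $\mathcal E$ is at most $k$.

Let $w_j=k/\max\{k,r_j\}\le1$. The vector $(\Xi,\Xi_X,w_0\imath_0,\dots,w_m\imath_m)$ and the scalar $\mathcal E$ are sums over independent letters. We show in Appendix A.4 that their centered terms satisfy the hypotheses of Lemma 3 with

$$v\le c(k/p_0)^2,\qquad\tau\le c\ln(k/p_0).\tag{7}$$

Moreover, $[\imath_j]^+\ge w_j\imath_j$ and $w_jr_j=\min\{r_j,k\}\ge r-2$. Hence there is $\Delta=c\ln(k/p_0)$ such that, with $r'=r-2-\Delta$, the event

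$$\mathcal G=\big\{\Xi\le E(k)+r+\Delta,\ \ \Xi_X\ge k-\Delta,\ \ \mathcal E\le k+2,\ \ [\imath_j]^+\ge r'\text{ for }0\le j\le m\big\}$$

satisfies $\mathbb Q[\mathcal G]\ge e^{-\Delta}$. The condition $\mathcal E\le k+2$ is the power constraint (2).

*Step 3: the protocol.* Draw $N=\lceil e^{r'}/(2m+2)\rceil$ independent codewords with the law of $\mathbf C$.

- Terminal $A$ accepts a codeword if, together with $X^n$, it gives $[\imath_0]^+\ge r'$, $\Xi_X\ge k-\Delta$ and $\mathcal E\le k+2$.
- Terminal $B_j$ accepts a codeword if, together with $(Y_j^n,Z_j^\ell)$, it gives $[\imath_j]^+\ge r'$.

Each terminal outputs the index of the first codeword it accepts, or $0$ if there is none. Terminal $A$ sends the input of that codeword, or zeros.

For a fixed codeword, $e^{\Xi_X}$ has mean at most one under the true source. By Markov's inequality, every codebook therefore satisfies $\mathbb P[K=a]\le e^{-(k-\Delta)}$ for all $a\ge1$.

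Fix $a\ge1$, and consider the observations that the terminals would have if the input of codeword $a$ were sent. The density of $\mathbb Q$ with respect to the joint law of this codeword and these observations is $e^\Xi$. So they lie in $\mathcal G$ with probability at least

$$\mathbb E_{\mathbb Q}\big[e^{-\Xi}1_{\mathcal G}\big]\ge e^{-E(k)-r-2\Delta}.$$

The other codewords are independent of them. For a fixed observation and a random codeword, $e^{\imath_j}$ has mean at most one. Hence $[\imath_j]^+\ge r'$ has probability at most $e^{-r'}$, a bound that is trivial if $r'\le0$. Since $(N-1)(m+1)e^{-r'}\le\frac12$, with conditional probability at least $\frac12$ no terminal accepts another codeword.

When both events occur, the input of codeword $a$ is in fact sent and all terminals output $a$. Summing over $a$, the agreement probability averaged over codebooks satisfies

$$\mathbb P[L_1=\dots=L_m=K\ne0]\ge\frac N2e^{-E(k)-r-2\Delta}\ge\frac{e^{-E(k)-3\Delta-2}}{4(m+1)}.$$

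Some codebook does at least as well as the average. This proves (6).

*Step 4: removing the loss in $k$.* Let $2\le k<k_{\max}$ and $\eta=1-k/k_{\max}$. Let $c$ be the constant in (6), and put $s=c'\ln(k/p_0)$. Since $(k+s)/p_0\le(1+c')(k/p_0)^2$, we can choose $c'$, depending only on $c$, such that $c\ln((k+s)/p_0)\le s$.

If $k+s\le k_{\max}$, Lemma 2(ii) gives

$$E(k+s)\le E(k)+\frac{s}{k_{\max}-k}E(k_{\max})\le E(k)+\frac s\eta.$$

Applying (6) at $k+s$ then yields $p^\star(k)\ge e^{-E(k)-2s/\eta}$.

Otherwise $k_{\max}<s/\eta$. Take $K=X^n$, and let every receiver output a fixed sequence of probability $e^{-k_{\max}}$. This gives $p^\star(k)\ge e^{-s/\eta}$. In both cases the right inequality in (5) follows. ∎

#### Converse Proof

Fix a protocol with feedback. Suppose that the event $\{L_1=\dots=L_m=K,\ \jmath(K)\ge k\}$ has probability $p>0$. Let $\tilde P$ be the law of $(X^n,\mathbf Y^n,\mathbf Z^\ell)$ conditioned on this event. All entropies and mutual informations in this proof refer to $\tilde P$.

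Put $\Omega_t=(X^n,\mathbf Y^n,\mathbf Z^{t-1})$ and $\delta_t=D(\tilde P_{\mathbf Z_t|\Omega_t}\|W_t(\cdot|T_t)|\tilde P_{\Omega_t})$. The divergence of $\tilde P$ from the true law is $-\ln p$, so the chain rule gives

$$-\ln p=D(\tilde P_{X^n\mathbf Y^n}\|P_{X^n\mathbf Y^n})+\sum_t\delta_t.$$

Let $Q_i$ be the law of $(U_i,X_i,\mathbf Y_i)$ under $\tilde P$, where $U_i=(K,X^{i-1},\mathbf Y^{i-1})$. Obtain the channel letters by applying Lemma 1 to $(\Omega_t,T_t,\mathbf Z_t)$. Constraint (2) holds for every input sequence and hence also under $\tilde P$, so these letters form a test.

By the chain rule, and because $K$ is a function of $X^n$,

$$D_S=D(\tilde P_{X^n\mathbf Y^n|K}\|P_{X^n\mathbf Y^n}|\tilde P_K)=D(\tilde P_{X^n\mathbf Y^n}\|P_{X^n\mathbf Y^n})+H(K).$$

Thus

$$-\ln p=D_S-H(K)+\sum_t\delta_t.\tag{8}$$

For $0\le j\le m$, we have $H(Y_j^n|K)\ge\sum_iH(Y_{j,i}|U_i)$, and therefore $I(K;Y_j^n)\le I_j$. In particular $H(K)\le I_0$. We also have

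$$D_X\overset{(a)}\ge D(\tilde P_{X^n|K}\|P_{X^n}|\tilde P_K)\overset{(b)}\ge k.$$

Here $(a)$ is the entropy inequality above for $j=0$. Step $(b)$ holds because, given $K$, the sequence $X^n$ lies in a set of true probability at most $e^{-k}$. So the test is feasible in (3).

For $j\ge1$,

$$H(K)\overset{(a)}=I(K;Y_j^n,Z_j^\ell)\overset{(b)}\le I_j+\sum_tI(\Omega_t;Z_{j,t})\overset{(c)}\le I_j+J_j+\sum_t\delta_t-D_C.$$

Here $(a)$ holds because $K=L_j$ under $\tilde P$. Step $(b)$ follows from the chain rule, since $(K,Y_j^n,Z_j^{t-1})$ is a function of $\Omega_t$. Step $(c)$ is Lemma 1. The resulting bound also holds for $j=0$, because $D_C\le\sum_t\delta_t$.

Substituting in (8) gives $-\ln p\ge D_S+D_C-I_j-J_j$ for every $j$. Hence $-\ln p\ge E(k)$. ∎

**Remark 2.** Proposition 1 also holds for a noiseless link that delivers one of $\mathsf B$ messages to all receivers, with $D_C=0$, $J_j=\ln\mathsf B$ for $j\ge1$, and $c$ depending only on $m$. In the direct proof, a uniform message replaces $G^\ell$. Under $\mathbb Q$ it adds the constant $\ln\mathsf B$ to $\imath_j$ and nothing to $\Xi$. In the converse, the $\delta_t$ are absent and $H(K)\le I_j+\ln\mathsf B$.

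### 3.2 Stationary Case

In the stationary model, Lemma 2(i) allows us to take all source letters equal and all channel letters equal. We drop the indices $i$ and $t$. For $0\le R\le R_{\max}$, let

$$e(R)=\min\Big\{D(Q_{X\mathbf Y}\|P_{X\mathbf Y})+I(U;\mathbf Y|X)+d+\max_{1\le j\le m}\big[I(U;X)-I(U;Y_j)-\gamma_j\big]^+\Big\}.\tag{9}$$

The minimum is over source letters with $D(Q_X\|P_X)+I(U;X)\ge R$ and channel letters with $\|F\|^2\le P$. Further, let

$$C_{CR}(P)=\max\Big\{I(U;X):\ I(U;X)-I(U;Y_j)\le\ln\det\big(\mathbf I+\mathbf H^{(j)}S\,\mathbf H^{(j)\mathsf H}\big),\ \ 1\le j\le m\Big\}.\tag{10}$$

This maximum is over $U-X-\mathbf Y$ with $(X,\mathbf Y)\sim P_{X\mathbf Y}$, and over $S\succeq0$ with $\operatorname{tr}S\le P$. For $m=1$ it is (1). The function $C_{CR}$ is nondecreasing and at most $H(X)$. It is concave, by time sharing and concavity of $\ln\det$.

**Proposition 2.** In the stationary model with $\ell=n$ and constraint (2), we have for every fixed $0<R<R_{\max}$

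$$-\ln p^\star(nR)=n\,e(R)+O(\ln n).$$

For $0\le R\le R_{\max}$, we have $p^\star(nR)\le\exp(-n\,e(R))$, and $e(R)=0$ if and only if $R\le C_{CR}(P)$.

*Proof.* Per letter, $D_S-I_0$ equals $D(Q_{X\mathbf Y}\|P_{X\mathbf Y})+I(U;\mathbf Y|X)$, and $D_X$ equals $D(Q_X\|P_X)+I(U;X)$. So $E(nR)=n\,e(R)$, and the bounds follow from Proposition 1.

The minimum in (9) is attained, and its four terms are nonnegative. The first three vanish exactly when $Q_{X\mathbf Y}=P_{X\mathbf Y}$, $U-X-\mathbf Y$, $M=\mathbf HF$ and $\Sigma=\mathbf I$. The fourth then vanishes exactly when the constraints in (10) hold with $S=FF^{\mathsf H}$. The rate constraint becomes $I(U;X)\ge R$. ∎

#### Optimization Problem

For one receiver, the source and the channel can be optimized separately. For $0\le\rho\le1$ and $\lambda\ge0$, let

$$\Theta(\rho,\lambda)=\sup_Q\big\{(1-\rho)I(U;X)+\rho I(U;Y)+\lambda D(Q_{X|U}\|P_X|Q_U)-D(Q_{XY|U}\|P_{XY}|Q_U)\big\},$$

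$$\Gamma(\rho)=\sup\big\{\rho\gamma_1-d:\ \|F\|^2\le P\big\}.$$

Both functions are nonnegative. As suprema of affine functions, they are lower semicontinuous.

**Proposition 3.** Consider the stationary model with $m=1$. For $0\le k<k_{\max}$,

$$E(k)=\max_{0\le\rho\le1,\ \lambda\ge0}\big\{\lambda k-n\Theta(\rho,\lambda)-\ell\,\Gamma(\rho)\big\}.\tag{11}$$

Assume further that $P>0$ and $\mathbf H\ne0$, and let $h_a$ be the nonzero singular values of $\mathbf H$. For $0\le\rho<1$, choose $\nu>0$ such that the powers

$$\tilde P_a=\Big[\nu-\frac1{h_a^2+\rho/\nu}\Big]^+\tag{12}$$

sum to $P$, and put $\omega_a=\max\{1,\rho+\nu h_a^2\}$. Then

$$\Gamma(\rho)=\frac{\rho P}\nu+\sum_a\Big(\ln\omega_a+(1-\rho)\ln\frac{1-\rho}{\omega_a-\rho}\Big).\tag{13}$$

This value is attained by sending power $\tilde P_a$ along the $a$-th right singular vector. Moreover, $\Gamma(1)=\lim_{\rho\uparrow1}\Gamma(\rho)$.

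*Proof.* Problem (3) minimizes $z$ subject to $D_S+D_C-I_j-J_j\le z$ for $j=0,1$, and $D_X\ge k$. By Lemma 2(i), the set of triples that dominate

$$(D_S+D_C-I_0,\ \ D_S+D_C-I_1-J_1,\ \ -D_X)$$

for some test is convex. Slater's condition holds because $k<k_{\max}$. Lagrange duality with multipliers $1-\rho$, $\rho$ and $\lambda$ gives (11).

For (13), unitary changes of basis allow us to take $\mathbf H$ diagonal. Set $h_a=0$ and $\omega_a=1$ for the remaining output coordinates. Let $\mathbf D=\operatorname{diag}(\omega_a)$ and $\mathbf B=\mathbf I-\rho\mathbf D^{-1}\succ0$. By concavity,

$$\ln\det(\Sigma+MM^{\mathsf H})\le\ln\det\mathbf D+\operatorname{tr}\big(\mathbf D^{-1}(\Sigma+MM^{\mathsf H})\big)-N_R.\tag{14}$$

It follows that

$$\rho\gamma_1-d\le\rho\ln\det\mathbf D+(1-\rho)(N_R+\ln\det\Sigma)-\operatorname{tr}(\mathbf B\Sigma)+\rho\operatorname{tr}(\mathbf D^{-1}MM^{\mathsf H})-\|M-\mathbf HF\|^2.$$

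The right side is concave in $(M,\Sigma)$. It is largest at $\Sigma=(1-\rho)\mathbf B^{-1}$ and $M=\mathbf B^{-1}\mathbf HF$, where it equals

$$\sum_{a:\,h_a>0}\Big(\ln\omega_a+(1-\rho)\ln\frac{1-\rho}{\omega_a-\rho}+\frac{\rho h_a^2\,(FF^{\mathsf H})_{aa}}{\omega_a-\rho}\Big).$$

We have $h_a^2/(\omega_a-\rho)\le1/\nu$, with equality when $\tilde P_a>0$. So this sum is at most the right side of (13), and equals it for $F=\operatorname{diag}(\tilde P_a^{1/2})$.

For this $F$ we have $h_a^2\tilde P_a=(\omega_a-\rho)(\omega_a-1)/\omega_a$. Hence $\Sigma+MM^{\mathsf H}=\mathbf D$, and (14) holds with equality. The statement about $\Gamma(1)$ follows because $\Gamma$ is nondecreasing and lower semicontinuous. ∎

**Remark 3.** At $\rho=0$, rule (12) is ordinary waterfilling. For $\rho>0$, all gains $h_a^2$ are raised by $\rho/\nu$ before the water is poured. So the singular value decomposition used in [1] remains optimal above capacity, while the power allocation in general changes. Allocations of this type are known from the coding exponents of parallel Gaussian channels [20, Sec. 7.5], [21].

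## 4 Applications

### 4.1 CR Capacity at a Fixed Error Probability

In [1], CR is measured by the entropy $H(K)$, and the power constraint is

$$\mathbb E\|T_t\|^2\le P\quad\text{for every }t.\tag{15}$$

Let $H_n^\star(\alpha)$ be the supremum of $H(K)$ over protocols without feedback that have $\ell=n$, satisfy (15) in place of (2), and satisfy $\mathbb P[L_1=\dots=L_m=K]\ge1-\alpha$.

**Proposition 4.** Consider the stationary model with $P>0$ and $\mathbf H^{(j)}\ne0$ for all $j$. For every $0<\alpha<1$,

$$\lim_{n\to\infty}\frac{H_n^\star(\alpha)}n=\alpha H(X)+(1-\alpha)\,C_{CR}\Big(\frac P{1-\alpha}\Big).$$

Letting $\alpha\to0$ shows that (10) is the CR capacity with $m$ receivers.

#### Direct Proof

We first achieve (10) under constraint (2) with vanishing error. Start from a maximizer $(U,S)$. Erase $U$ independently with a small probability $\theta$, and replace $S$ by $(1-\theta)S+\theta P\mathbf I/(2N_T)$. This multiplies $I(U;X)$ by $1-\theta$ and makes the rate and power constraints strict. We may assume $I(U;X)>0$. Write $\gamma_j$ for the log-determinant in (10), and let $\delta>0$ be small.

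Draw $\lceil e^{n(I(U;X)+\delta)}\rceil$ independent pairs $(u^n,t^n)$ from $P_U^n\times\mathcal N_{\mathbb C}(0,S)^n$. Let $K$ be the first index whose $u^n$ is jointly typical with $X^n$, or $0$ if there is none. Terminal $A$ sends the corresponding $t^n$ if it exists and satisfies (2), and zeros otherwise. Terminal $B_j$ looks for a unique index such that

- $u^n$ is jointly typical with $Y_j^n$, and
- the information density of $t^n$ and $Z_j^n$ is at least $n(\gamma_j-\delta)$.

By the covering and conditional typicality lemmas [22] and the law of large numbers, with probability tending to one $K\ne0$ and the index $K$ passes all these checks.

Now condition on $K\ne0$, its codeword and all observations. Any other pair has its original law, possibly conditioned on $u^n$ not being jointly typical with $X^n$. The latter event has probability at least $\frac12$ for large $n$. So the pair passes the check of $B_j$ with probability at most $2e^{-n(I(U;Y_j)+\gamma_j-2\delta)}$. The union bound shows that the error probability vanishes for small $\delta$. Every nonzero index has probability at most $e^{-n(I(U;X)-\delta)}$, so a good codebook has $H(K)\ge n(I(U;X)-2\delta)$ for large $n$.

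Next, choose an event that depends on a fixed number $n_0$ of the $X_i$ and has probability $\alpha'<\alpha$. Since $H(X)>0$, we can take $\alpha'$ arbitrarily close to $\alpha$. On this event, Terminal $A$ sends zeros and outputs $X^n$. Otherwise it runs the above scheme on the other $n-n_0$ samples with power $P/(1-\alpha')$. The receivers always run that scheme. The error probability is at most $\alpha'+o(1)$, and the expected total energy is at most $nP$. Conditioning on whether the event occurs shows that $H(K)/n$ can be brought arbitrarily close to the claimed value.

It remains to meet (15) for each $t$. Let $\mathbf T$ be the $N_T\times n$ input matrix. Choose a unitary $\mathbf O$ such that $\mathbf O^{\mathsf H}\mathbb E[\mathbf T^{\mathsf H}\mathbf T]\mathbf O$ has constant diagonal; an eigenbasis followed by the Fourier matrix does this. Terminal $A$ sends $\mathbf{TO}$, and the receivers multiply their outputs by $\mathbf O^{\mathsf H}$. The noise law is unchanged, and (15) holds. ∎

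#### Converse Proof

Let $\mathcal A$ be the event of agreement, let $s=\mathbb P[\mathcal A]\ge1-\alpha$, and put $\Pi=\frac1n\sum_t\|T_t\|^2$. Fix $\delta>0$.

For a power level $P'$, modify the protocol so that it sends zeros whenever $\Pi>P'$. The modified protocol satisfies (2) with power $P'$ and has the same $K$. By Proposition 2,

$$\mathbb P\big[\mathcal A,\ \Pi\le P',\ \jmath(K)\ge n(C_{CR}(P')+\delta)\big]\to0$$

uniformly over protocols. If $C_{CR}(P')+\delta>R_{\max}$, the event is empty. We apply this to the finitely many levels $P'=\delta,2\delta,\dots,\lceil\delta^{-2}\rceil\delta$.

We also have $\mathbb P[\Pi>1/\delta]\le\delta P$. Furthermore, $\jmath(K)\le-\ln P_{X^n}(X^n)$. The right side is always at most $nR_{\max}$, and it is at most $n(H(X)+\delta)$ with probability tending to one. Since $H(K)=\mathbb E[\jmath(K)]$,

$$\frac{H(K)}n\le\mathbb E\big[1_{\mathcal A}\,C_{CR}(\Pi+\delta)\big]+(1-s)H(X)+\delta(1+PR_{\max})+o(1).$$

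By Jensen's inequality and $\mathbb E[\Pi|\mathcal A]\le P/(1-\alpha)$, the first term is at most $s\,C_{CR}(P/(1-\alpha)+\delta)$. As $C_{CR}\le H(X)$, the resulting bound is largest at $s=1-\alpha$. Let $n\to\infty$ and then $\delta\to0$. ∎

### 4.2 Unlimited Source Samples

The error term in (5) does not grow with $n$, so we may let $n\to\infty$ with $k$ and $\ell$ fixed. Let $p_\infty^\star(k)$ be the supremum of $p^\star(k)$ over $n$. Let $\lambda^\star(\rho)$ be the largest $\lambda\ge0$ such that

$$(1-\rho+\lambda)D(Q_X\|P_X)+\rho D(Q_Y\|P_Y)\le D(Q_{XY}\|P_{XY})\quad\text{for all }Q_{XY}.\tag{16}$$

This is the entropic form of hypercontractivity [23].

**Proposition 5.** In the stationary model with $m=1$ and constraint (2), we have for all $k\ge2$

$$0\le-\ln p_\infty^\star(k)-\sup_{0\le\rho\le1}\big\{\lambda^\star(\rho)k-\ell\,\Gamma(\rho)\big\}\le c\ln\frac k{p_0}.$$

*Proof.* We first show, by the argument of [23], that $\Theta(\rho,\lambda)=0$ if and only if (16) holds. If (16) holds, apply it to each $Q_{XY|U=u}$, and use $I(U;X)\le D(Q_{X|U}\|P_X|Q_U)$ and its analogue for $Y$. Conversely, suppose that $Q'$ violates (16) by $g>0$. Let $U$ be binary, with conditional law $Q'$ with probability $\varepsilon$ and $P_{XY}$ otherwise. This gives $\Theta\ge\varepsilon g-O(\varepsilon^2)$, which is positive for small $\varepsilon$.

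Write $E_n$ for (11) and $E_\infty$ for the supremum in the statement. The equivalence gives $E_n\ge E_\infty$.

Let $(\rho_n,\lambda_n)$ attain (11). Fixing $X$ at its least likely symbol, with $Q_{Y|X}=P_{Y|X}$, shows that $\Theta(\rho,\lambda)\ge(\lambda-1)R_{\max}$. Since $E_n\ge0$, it follows that $\lambda_n$ is bounded and $\Theta(\rho_n,\lambda_n)\to0$. Pass to a subsequence converging to $(\rho,\lambda)$. By lower semicontinuity, $\Theta(\rho,\lambda)=0$, and along this subsequence

$$\limsup E_n\le\lambda k-\ell\,\Gamma(\rho)\le E_\infty.$$

The claim follows from (5), because $k/k_{\max}\to0$. ∎

**Example 1.** Let $X$ be a uniform bit, and let $Y$ differ from $X$ with probability $0<\mu<\frac12$. This is the source of [1, Example 1]. For this source, an inequality of the form (16) with coefficients $s,t\in[0,1]$ holds if and only if $(1-s)(1-t)\ge(1-2\mu)^2st$ [23,24]. With $\beta=4\mu(1-\mu)$, we obtain

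$$-\ln p_\infty^\star(k)=\max_{0\le\rho\le1}\Big\{\frac{\beta\rho(1-\rho)}{1-\beta\rho}\,k-\ell\,\Gamma(\rho)\Big\}+O(\ln k),$$

where $\Gamma$ is given by (13).

For the noiseless link of Remark 2, $\ell\,\Gamma(\rho)$ is replaced by $\rho\ln\mathsf B$. If $\ln\mathsf B=bk$ with $b\le\beta$, the maximum equals $k\big(\sqrt{1-b}-\sqrt{1-\beta}\big)^2/\beta$. This is the trade-off of Guruswami and Radhakrishnan [13]. For noiseless links with unlimited samples, we do not claim the leading term as new; see also [12,14,15].

## 5 Conclusions

For finite sources with independent samples and MIMO Gaussian channels with a per-codeword power constraint, we determined the optimal probability of agreeing on $k$ nats up to a polynomial factor, provided that $k/k_{\max}$ stays away from one. For stationary models, this gave the exact strong converse exponent. It also gave the CR capacity at every fixed error probability under an expected-power constraint, for any number of receivers. We did not optimize the degree of the polynomial. It would be interesting to find its exact value, and to treat sources with memory and protocols in which the sender's output depends on the feedback.

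## A Appendix

### A.1 Proof of Lemma 1

Since $\delta<\infty$, the vector $\mathbf Z$ has a conditional density given $\Omega$. The variational formula for relative entropy gives $\frac12\mathbb E\|\mathbf Z-\mathbf H_tT\|^2\le\delta+N_R\ln2$, so $\mathbf Z$ has finite second moments.

Choose a matrix $\hat{\mathbf H}$ with $\mathbb E[(\mathbf Z-\hat{\mathbf H}T)T^{\mathsf H}]=0$, and set

$$F_t=\mathbb E[TT^{\mathsf H}]^{1/2},\qquad M_t=\hat{\mathbf H}F_t,\qquad\Sigma_t=\mathbb E\big[(\mathbf Z-\hat{\mathbf H}T)(\mathbf Z-\hat{\mathbf H}T)^{\mathsf H}\big].$$

The existence of a conditional density implies $\Sigma_t\succ0$. Let $V(\cdot|T)=\mathcal N_{\mathbb C}(\hat{\mathbf H}T,\Sigma_t)$, with $j$-th marginal $V^{(j)}$, and let $\pi_j=\mathcal N_{\mathbb C}(0,[\Sigma_t+M_tM_t^{\mathsf H}]_j)$.

Both $\ln(V/W_t)$ and $\ln(V^{(j)}/\pi_j)$ are a constant plus a Hermitian form in $(T,\mathbf Z)$. Such forms have the same mean under the given law as under the channel letter. So the two means are $d_t$ and $\gamma_{j,t}$. With all divergences conditioned on $P_\Omega$,

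$$\delta-d_t=D(P_{\mathbf Z|\Omega}\|V)\ge D(P_{Z_j|\Omega}\|V^{(j)})=D(P_{Z_j|\Omega}\|\pi_j)-\gamma_{j,t}\ge I(\Omega;Z_j)-\gamma_{j,t}.$$

The first equality also shows that $d_t\le\delta$. ∎

### A.2 Proof of Lemma 2

(i) Choose one of the letters by a random label with the given weights. For source letters, append the label to $U_i$. The two divergences are then averaged, and each mutual information is at least the average. For channel letters, the same is true with $\Omega=(\text{label},G_t)$, and Lemma 1 turns the mixture into a channel letter.

(ii) Convexity follows by applying (i) to each letter of two tests. The objective in (3) is at least $D_S-I_0+D_C\ge D_C\ge0$. The *null test* has constant $U_i$, source laws $P_i$ and channel letters $(0,0,\mathbf I)$. It shows that $E(0)=0$. Conditioning each $P_i$ in this test on a least likely value of $X_i$ gives $E(k_{\max})\le k_{\max}$. Convexity then gives $E(k)\le k$.

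(iii) By the support lemma [25], we may assume $|\mathcal U_i|\le\sum_{j=0}^m|\mathcal Y_j|+2$. This suffices to preserve the marginals of the $Y_{j,i}$, their conditional entropies given $U_i$, and the two divergences. The $F_t$ are bounded. We may assume $D_C\le k+1$, which confines $(M_t,\Sigma_t)$ to a compact set with $\Sigma_t\succ0$. So the infimum is attained.

Mixing a minimizer with the null test makes $D_X=k$ without increasing the objective. Then $D_S+D_C\le E(k)+I_0\le2k$.

For (4), drop the index $t$ and write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^{\mathsf H}B)$. The substitution $(M,\Sigma)\mapsto(\theta M,\theta^2\Sigma)$ with $\theta>0$, and the substitution $F\mapsto\theta F$ with $0\le\theta\le1$, preserve feasibility and every $\gamma_j$. Hence neither can decrease $d$. Differentiating at $\theta=1$ gives

$$\langle M,M-\mathbf HF\rangle+\operatorname{tr}\Sigma=N_R,\qquad\langle\mathbf HF,M-\mathbf HF\rangle\ge0.$$

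Subtracting the second relation from the first proves (4). ∎

### A.3 Proof of Lemma 3

We use the following result.

**Theorem 1** (Stromquist and Woodall [26])**.** Given $\kappa$ non-atomic probability measures on an interval and $\lambda\in[0,1]$, there is a union of at most $\kappa$ intervals that has measure $\lambda$ under each of them.

*Step 1: grouping.* Let $\delta=1/(32v^2)$, and call $\mathbb E[\|\zeta_i\|^2+\eta_i^2]$ the weight of index $i$. Each index of weight above $\delta/2$ forms a block by itself. Group the other indices greedily into blocks of weight at most $\delta$, all but at most one of weight above $\delta/2$. The number of blocks is $b\le2v/\delta+1\le65v^3$.

Consider a block of weight $\delta'\le\delta$. Suppose that all its $\zeta_i$ have norm at most $\tau$, but their sum has norm above $\tau+2$. Then some partial sum has norm above $1$, and the terms after the first such partial sum add up to a vector of norm above $1$. By Kolmogorov's maximal inequality, Chebyshev's inequality and independence, this has probability at most $\delta'^2\le\delta\delta'$. This step is the standard Hoffmann-Jørgensen argument.

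Summing over blocks gives at most $\delta v=1/(32v)$. Let $\mathcal R$ be the event that the $\zeta$-sum of every block has norm at most $3\tau$. Together with the tail hypothesis, we obtain $\mathbb P[\mathcal R]\ge1-1/(16v)$.

*Step 2: likely cells around the mean.* Let $S=\sum_i(\zeta_i,\eta_i)\in\mathbb R^{q+1}$. Then $\mathbb P[\|S\|>4v]\le1/(16v)$. Partition the ball of radius $4v$ into $N_0=O_q(v^{q+1})$ cells of diameter at most one. Call a cell $\mathcal C$ *likely* if

$$\mathbb P[\mathcal R,\ S\in\mathcal C]\ge\frac1{8vN_0}.$$

Let $\mathcal R'$ be the event that $\mathcal R$ occurs and $S$ lies in a likely cell. Then $\mathbb P[\mathcal R']\ge1-1/(4v)$. Since $\mathbb ES=0$, the Cauchy–Schwarz inequality gives

$$\|\mathbb E[S|\mathcal R']\|\le\frac{\sqrt{v/(4v)}}{3/4}\le1.$$

By Carathéodory's theorem, $\mathbb E[S|\mathcal R']$ is a convex combination of $s\le q+2$ points in likely cells $\mathcal C_1,\dots,\mathcal C_s$, with positive weights $\lambda_1,\dots,\lambda_s$.

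Take $s$ independent copies of the whole sequence, with sums $S^{(1)},\dots,S^{(s)}$. Let $\mathcal F$ be the event that, for every $a$, copy $a$ satisfies $\mathcal R$ and $S^{(a)}\in\mathcal C_a$. Then

$$\mathbb P[\mathcal F]\ge(8vN_0)^{-(q+2)},\qquad\Big\|\sum_a\lambda_aS^{(a)}\Big\|\le2\ \text{ on }\mathcal F.$$

*Step 3: splicing.* Fix an outcome in $\mathcal F$. Let $f_a:[0,b]\to\mathbb R^{q+1}$ equal the sum of block $h$ of copy $a$ on the interval $(h-1,h)$. The positive and negative parts of the coordinates of the $f_a$ are the densities of at most $\kappa=2(q+1)(q+2)$ finite non-atomic measures.

Apply Theorem 1 for $a=1,\dots,s-1$, with the fraction $\lambda_a/(\lambda_a+\dots+\lambda_s)$. Each time, use these measures restricted to the part not yet assigned, normalizing them and omitting zero measures. Let $\mathcal I_a$ be the unassigned part of the resulting set, and let $\mathcal I_s$ be what remains. This partition of $[0,b]$ has at most $\kappa'=2\kappa(q+1)$ cut points, and $\mathcal I_a$ carries the fraction $\lambda_a$ of each measure. Hence

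$$\sum_a\int_{\mathcal I_a}f_a=\sum_a\lambda_aS^{(a)}.\tag{17}$$

We now assign whole blocks to copies. A block whose interval contains no cut goes to the copy that owns the interval. Every other block goes to the copy with the smallest $\eta$-sum on that block.

On the left of (17), each cut block contributes a convex combination of its $s$ block sums. Replacing this combination by the chosen block sum does not increase the $\eta$-coordinate, and it moves the $\zeta$-part by at most $6\tau$. So the sequence spliced according to this assignment satisfies

$$\Big\|\sum_i\zeta_i\Big\|\le2+6\kappa'\tau,\qquad\sum_i\eta_i\le2.\tag{18}$$

The assignment is a map $\{1,\dots,b\}\to\{1,\dots,s\}$ that changes value at most $2\kappa'$ times. There are at most $(bs)^{2\kappa'+1}$ such maps. For each fixed map, the spliced sequence has the law of the original one. The union bound therefore gives

$$\mathbb P[\text{(18) holds}]\ge(8vN_0)^{-(q+2)}\big(65(q+2)v^3\big)^{-2\kappa'-1}\ge(2v)^{-c_q}$$

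for a suitable $c_q\ge2+6\kappa'$. ∎

### A.4 Proof of (7)

*Source letters.* Let $a_i$ be the $i$-th term of $D_S$, so that $\sum_ia_i\le2k$. Put $b_0=\ln(1/p_0)$. Letter $i$ contributes to each coordinate a combination, with coefficients in $[-1,1]$, of at most two of the variables

$$\ln\frac{Q_i(X_i,\mathbf Y_i|U_i)}{P_i(X_i,\mathbf Y_i)},\qquad\ln\frac{Q_i(Y_{j,i}|U_i)}{P_i(Y_{j,i})},\qquad\ln\frac{Q_i(Y_{j,i})}{P_i(Y_{j,i})}.$$

Each of them has the form $\ln L$ with $L=dQ'/dP'$, and is evaluated under $Q'$. Here $\ln L\le b_0$, so the mean lies in $[0,b_0]$. Let $\phi(L)=L\ln L-L+1$. By data processing, $\mathbb E_{P'}\phi(L)=D(Q'\|P')\le a_i$.

The inequality $x^2\le(2+[x]^+)(x-1+e^{-x})$, used at $x=\ln L$, gives

$$\mathbb E_{Q'}\big[(\ln L)^2\big]\le(2+b_0)a_i.$$

Since $\phi\ge\frac14$ on $[0,1/e]$, we also have for $u\ge1$

$$Q'[\ln L<-u]\le e^{-u}P'[L<1/e]\le4a_ie^{-u}.$$

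So the centered variable exceeds $b_0+u$ in modulus with probability at most $4a_ie^{-u}$.

*Channel letters.* Consider the log-likelihood ratio of $\mathcal N_{\mathbb C}(0,\mathbf K)$ against $\mathcal N_{\mathbb C}(0,\mathbf K_0)$, under the first law. After centering, it is distributed as

$$\chi=\sum_a\mu_a(|g_a|^2-1).$$

Here the $g_a$ are i.i.d. $\mathcal N_{\mathbb C}(0,1)$, and the $1+\mu_a$ are the eigenvalues of $\mathbf K_0^{-1}\mathbf K$. The variance is $\sigma^2=\sum_a\mu_a^2$.

For the contribution of letter $t$ to $\Xi$, take $\mathbf K_0=\mathbf I$ and let $\mathbf K$ be the covariance of $(G_t,\mathbf Z_t-\mathbf H_tT_t)$. By (4), its lower diagonal block has trace at most $N_R$, and each off-diagonal block has squared norm at most $N_R$. Hence

$$1+\mu_a\le1+N_R,\qquad\sigma^2=\|\mathbf K-\mathbf I\|^2\le4N_R^2.$$

As $d_t=\sum_a(\mu_a-\ln(1+\mu_a))$, we also have $\sigma^2\le2(1+N_R)d_t$. These variances sum over $t$ to at most $ck$.

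For the contribution to $\imath_j$, the nonzero $\mu_a$ are $\pm\varrho_a$, where the $\varrho_a$ are the canonical correlations of $G_t$ and $Z_{j,t}$. Since $\gamma_{j,t}=-\sum_a\ln(1-\varrho_a^2)$, we get $\sigma^2\le2\min\{\gamma_{j,t},N_R\}$. After multiplication by $w_j$, the variances sum to at most $2w_j^2J_j\le2k$.

Thus each of these contributions has the form $\chi$ with $\sigma\le2N_R$. For $\theta=\pm1/(4N_R)$ we have $|\theta\mu_a|\le\frac12$, and so $\ln\mathbb Ee^{\theta\chi}\le\theta^2\sigma^2\le\frac14$. Markov's inequality for $\cosh(\theta\chi)-1$ gives

$$\mathbb P[|\chi|>u]\le\frac{2\theta^2\sigma^2}{\cosh(\theta u)-1}.$$

*Energy.* We have $\operatorname{Var}\|T_t\|^2\le\|F_t\|^4$, so $\operatorname{Var}\mathcal E\le(\mathbb E\,\mathcal E)^2\le k^2$.

The vector has $m+3\le N_R+3$ coordinates. Altogether, the total variance is at most $v=c(k/p_0)^2$. For $\tau\ge c(1+b_0)$, the tail probabilities in Lemma 3 sum to at most $ck\,e^{-\tau/c}$. This is below $1/(32v)$ when $\tau$ is a large enough multiple of $\ln(k/p_0)$. ∎
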